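# On the Worst-case Cost of Predicting by Simulation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A learner can estimate a discounted sum of future reinforcements directly, as temporal-difference methods do, or it can learn to generate the next observation and run itself forward. We compare these approaches in the worst-case framework of Schapire and Warmuth. A *simulator* is any map from histories to distributions over the next observation, and its prediction is its own expected discounted sum. For finite alphabets and binary reinforcements, we show that every predictor is matched on all sequences by some simulator, up to an additive term independent of the number of trials.

The obstacle is computational. Suppose that observations are Boolean vectors, many of whose bits may be reinforcement signals, and that the benchmark is the best bounded affine function of the last two observations. Temporal-difference learning has regret poly(dimension, horizon)·$\sqrt\ell$ over $\ell$ trials. We prove that a polynomial-time simulator with regret poly(dimension, horizon)·$\ell^{1-c}$, for some $c>0$, exists if and only if BPP = PSPACE. Even at discount rate $1/2$, such a simulator would rule out one-way functions.

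We also prove an unconditional trade-off for one signal, $q$ possible observations, black-box features and discount rate $\gamma\ge1/2$. With $M\ge 2q$ feature evaluations per step, the best simulator's long-run loss per trial, in excess of a fixed multiple $C>1$ of the benchmark's, is $M^{-2\ln(1/\gamma)/\ln q}$ up to factors polynomial in the horizon and $\log M$.

## 1 Introduction

Consider an agent that watches a stream of observations and receives reinforcements $r_1,r_2,\ldots$. At each time $t$ it must estimate

$$y_t:=\sum_{k=0}^{\infty}\gamma^k r_{t+k}, \tag{1}$$

where $\gamma\in[0,1)$. We call $H:=1/(1-\gamma)$ the *horizon*. The agent is charged the squared error of each estimate.

For example, the observations might be daily weather reports, and $y_t$ the discounted number of rainy days to come in each of several cities. One forecaster learns a map from the current reports to $y_t$. Another learns to generate tomorrow's report, feeds the generated report back to itself, and counts the rainy days in the futures so produced. The first approach is that of Sutton's temporal-difference (TD) methods [19]. The second is that of a Bayesian forecaster, or of an autoregressive world model used through its rollouts.

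Schapire and Warmuth [14] showed that the first approach needs no statistical assumptions. On every sequence, their algorithm TD\*(1) predicts nearly as well as the best linear predictor of bounded norm. We ask whether the second approach can give the same guarantee. We allow any architecture and any training criterion, and we do not require the generated futures to be realistic. Only their expected discounted sums are scored. A learner of this kind will be called a *simulator*.

If computation is free, the answer is yes. For a finite alphabet and binary reinforcements, every predictor is matched by some simulator, on all sequences and at all times, up to an additive constant (Theorem 2). So the compounding of one-step errors does not by itself limit prediction by simulation.

Our main result concerns the cost of running such a simulator. Let the observations be $N$-bit vectors, of which $m$ bits are reinforcement signals. Define *regret* as the loss in excess of that of the best bounded affine function of the last two observations. TD\*(1) uses $O(mN)$ arithmetic operations per trial and has regret $\mathrm{poly}(N,H)\sqrt\ell$ over $\ell$ trials. With $N$, $m$, $H$ and $\ell$ given as inputs, we prove (Theorem 5):

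> *There is a polynomial-time simulator whose regret is at most $\mathrm{poly}(N,H)\,\ell^{1-c}$ on every sequence, for some $c>0$, if and only if* BPP = PSPACE.

The idea of the lower bound is that a simulator cannot tell a real history from one that it generated. An adversary may therefore feed it one of its own samples from time to time, and attach a reinforcement to any flaw that a linear test can detect. To keep up with the linear predictor, the simulator must learn that flaws are followed by reinforcement. If it goes on generating flaws, it then expects reinforcements that almost never come. Its only way out is to generate flawless futures, and these can be made to encode interactive proofs.

We also study a second model, with a single signal and black-box features, in which no complexity assumption is needed. There we find the exact exponent of the trade-off between a simulator's excess loss and its number of feature evaluations (Theorems 6 and 7).

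Worst-case analysis of direct prediction was continued by Forster and Warmuth [2], Li [9], and Sun and Bagnell [17]. In stochastic settings, model-based methods can have an exponential statistical advantage over model-free ones [18]. Somalwar et al. [16] compare the sample efficiency of one-step and multi-step predictors for linear systems. Grimm et al. [4] propose judging a model only by the values it produces, as we do. Rohatgi et al. [11] prove computational barriers for fitting an entire sequence distribution in Hellinger distance under misspecification. In our problem the quantities to be predicted are easy to learn, and only producing them by simulation is hard.

The closest earlier result is that of Fortnow and Vohra [3]. Following Sandroni [12], they construct a test of forecasts that an uninformed forecaster can pass only by acting as the prover in an interactive proof. We borrow the idea of turning a forecaster into a prover. Their test is built for that purpose. Our criterion is ordinary regret against linear predictors, which a fast algorithm meets on every sequence.

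Section 2 gives the prediction model and Section 3 defines simulators. Section 4 contains the upper bounds and Section 5 the lower bound. Section 6 treats black-box features, and Section 7 discusses the scope of the results.

## 2 The prediction model

Fix a finite alphabet $\Sigma$ and a map $r:\Sigma\to\{0,1\}^m$, whose coordinates we call *signals*. A *training sequence* is an infinite sequence $S=(z_0,z_1,\ldots)$ of symbols. Trial $t=1,2,\ldots$ has three steps:

1. The learner sees the *history* $h_t=(z_0,\ldots,z_t)$.
2. It predicts a vector in $\mathbb R^m$.
3. It receives $z_{t+1}$, and with it the reinforcement $r_t=r(z_{t+1})$.

The target is the vector $y_t\in[0,H]^m$ of equation (1). A *predictor* is a map $f$ from histories to $\mathbb R^m$, so every deterministic learning algorithm is a predictor. Its loss is

$$L^\ell(f,S):=\sum_{t=1}^{\ell}\|f(h_t)-y_t\|^2 .$$

We write $L_i^\ell(f,S)$ for the part due to signal $i$. Clipping predictions to $[0,H]^m$ never increases these losses.

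In the *linear problem*, $H\ge2$ is an integer, $\Sigma=\{0,1\}^N$, and $r(z)$ consists of the first $m\le N$ bits of $z$. The instance vector is $\mathbf x_t=(1,z_{t-1},z_t)$. A matrix $\mathbf U$ with entries in $[-H,H]$ predicts $\mathbf U\mathbf x_t$. The *regret* of $f$ is

$$L^\ell(f,S)-\min_{\mathbf U}L^\ell(\mathbf U,S).$$

We use one result of Schapire and Warmuth [14, equation (2) of the report]. For a single signal, suppose that $\|\mathbf x_t\|\le X$, and tune TD\*(1) with parameters $X$, $U$ and $K$. Then for every $\mathbf u$ with $\|\mathbf u\|\le U$ and $L^\ell(\mathbf u,S)\le K$, its loss is at most

$$L^\ell(\mathbf u,S)+2\sqrt K\,UXc_\gamma+\|\mathbf u\|^2X^2c_\gamma^2,\qquad c_\gamma=\frac{1+\gamma}{1-\gamma}. \tag{2}$$

For the linear problem, run one copy per signal with $X=\lceil\sqrt{2N+1}\rceil$, $U=HX$ and $\sqrt K=H\lceil\sqrt\ell\rceil$. The regret is then $O(mN^2H^4\sqrt\ell)$. With these parameters the updates are affine with rational coefficients, so the predictions can be computed exactly in polynomial time.

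## 3 Learning by simulation

A *simulator* $P$ assigns to every history $h$ a distribution $P(\cdot\mid h)$ on $\Sigma$. Since it sees the whole history, it can carry out any learning procedure internally. Its prediction $V_P(h)$ is the expected discounted sum when $h$ is continued by repeated sampling from $P$. Equivalently, $V_P$ is the unique bounded solution of

$$V_P(h)=\sum_{z}P(z\mid h)\bigl(r(z)+\gamma V_P(hz)\bigr). \tag{3}$$

We set $L^\ell(P,S):=L^\ell(V_P,S)$. The training sequence is arbitrary and need not be drawn from $P$.

The right side of (3) is a $\gamma$-contraction. Hence, if a bounded predictor $g$ satisfies (3) with error at most $\eta$ at every history, then

$$\|V_P(h)-g(h)\|\le H\eta\quad\text{for all }h. \tag{4}$$

In particular, two simulators that are within $\tau$ in total variation at every history make predictions within $H^2\tau$ in each coordinate.

A family of simulators for the linear problem is *efficient* if one randomized algorithm, given $N,m,H,\ell$ and $h_t$, samples the next symbol in time polynomial in $N,H,\ell$ and $t$. It is *competitive* if there are a polynomial $p$ and a constant $c>0$ such that its regret on the first $\ell$ trials of every sequence is at most $p(N,H)\ell^{1-c}$.

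Our lower bound for this problem also covers two common variants.

- A learner may estimate $V_P$ by averaging finitely many rollouts. By Jensen's inequality this can only increase its expected loss, apart from a truncation error exponentially small in the rollout length.
- A learner may update its model on real data but freeze it during rollouts. Suppose that the updates are deterministic and efficient, and that each changes every next-symbol distribution by at most $\tau$ in total variation. Let $P$ be the simulator that keeps updating during rollouts. After $k$ simulated steps the two models differ by at most $k\tau$. Unrolling (3) shows that their predictions differ by at most $H\sum_k\gamma^kk\tau\le H^3\tau$ per coordinate. If the learner is competitive and $\tau\le\mathrm{poly}(N,H)\ell^{-c}$, then $P$ is competitive too.

Some link between successive models is necessary. A learner free to replace its model on every trial could disguise any clipped TD prediction $\hat y$ as a model of independent reinforcements with mean $\hat y/H$.

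## 4 Upper bounds for simulators

We start with an identity that compares two predictors. The first theorem of this section follows from it, as does the algorithm of Section 6.

**Lemma 1:** *Let $f$ and $g$ be predictors for one signal, with values in $[0,H]$. Along a sequence $S$, write $f_t=f(h_t)$ and $g_t=g(h_t)$, and define*

$$d_0=0,\qquad d_t=\gamma d_{t-1}+f_t-g_t,\qquad \delta_t=r_t+\gamma g_{t+1}-g_t,\qquad Z=\sum_{t\le\ell}(f_t-g_t)^2 .$$

*Then $\sum_{t\le\ell}d_t^2\le H^2Z$, and*

$$L^\ell(g,S)-L^\ell(f,S)\le 2\sum_{t<\ell}d_t\delta_t-\frac Z2+2H^3 .$$

**Proof** We have $d_t=\sum_{s\le t}\gamma^{t-s}(f_s-g_s)$. By Cauchy–Schwarz, $d_t^2\le H\sum_{s\le t}\gamma^{t-s}(f_s-g_s)^2$. This gives the first claim, and also $d_\ell^2\le HZ$.

Let $e_t=y_t-g_t$, so that $e_t-\gamma e_{t+1}=\delta_t$. Summation by parts gives

$$L^\ell(g,S)-L^\ell(f,S)=2\sum_{t\le\ell}e_t(d_t-\gamma d_{t-1})-Z=2\sum_{t<\ell}d_t\delta_t+2d_\ell e_\ell-Z .$$

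Finally, $2d_\ell e_\ell\le2H\sqrt{HZ}\le Z/2+2H^3$. ■

For a predictor $g$, let $\mathcal C_g(h)$ be the convex hull of the points $r(z)+\gamma g(hz)$, $z\in\Sigma$. By (3), a bounded $g$ is the prediction of some simulator exactly when $g(h)\in\mathcal C_g(h)$ for all $h$.

The next proof adapts the fixed-point method behind Levin's neutral measure [8] and defensive forecasting [1, 21].

**Theorem 2:** *For every predictor $f$ there is a simulator $P$ such that, for every signal $i$, every sequence $S$ and every $\ell$,*

$$L_i^\ell(P,S)\le L_i^\ell(f,S)+8H^4\ln m+2H^3 .$$

**Proof** We may assume that $f$ is clipped. Let $\mathcal G$ be the set of predictors with values in $[0,H]^m$. It is convex, and compact in the product topology.

For $g\in\mathcal G$, define $d_{i,t}$ and $\delta_{i,t}$ for each signal as in Lemma 1. Then $|d_{i,t}|\le H^2$ and $|\delta_{i,t}|\le H$. With $\lambda=1/(4H^4)$, put

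$$K_i(h_t)=\prod_{s<t}(1+\lambda d_{i,s}\delta_{i,s})>0,\qquad D(h_t)=\bigl(K_i(h_t)\,d_{i,t}\bigr)_{i=1}^m .$$

Let $\Phi(g)(h)$ be the Euclidean projection of $g(h)+D(h)$ onto $\mathcal C_g(h)\subseteq[0,H]^m$. This point depends continuously on finitely many values of $g$. So $\Phi$ is a continuous map of $\mathcal G$ to itself, and by the Schauder–Tychonoff theorem it has a fixed point $g$.

Since $g(h)\in\mathcal C_g(h)$ for all $h$, we have $g=V_P$ for some simulator $P$. The optimality condition for the projection says that

$$D(h)\cdot\bigl(r(z)+\gamma g(hz)-g(h)\bigr)\le0\quad\text{for all }z .$$

Thus $\sum_iK_i(h_t)$ never increases along any sequence, and $K_i(h_\ell)\le m$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\lambda\sum_{t<\ell}d_{i,t}\delta_{i,t}\le\ln m+\lambda^2H^2\sum_{t<\ell}d_{i,t}^2\le\ln m+\lambda^2H^4Z_i ,$$

where $Z_i$ is the quantity $Z$ for signal $i$. Hence $2\sum_{t<\ell}d_{i,t}\delta_{i,t}\le8H^4\ln m+Z_i/2$, and Lemma 1 finishes the proof. ■

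The same proof works if each signal has its own discount rate $\gamma_i\le\gamma$. One simulator can therefore match a next-symbol predictor ($\gamma_i=0$) and predictors for several longer horizons at once, even when these predictors contradict one another.

For a fixed number of trials, polynomial space suffices. The reason is that a minimax predictor must already be nearly a simulator, in the spirit of the duality between robust Bayes acts and least favorable distributions [5].

**Theorem 3:** *In the linear problem, let $f$ be clipped* TD\*(1)*, tuned as in Section 2. For each $N,m,H,\ell$ there is a simulator $P$ with $L^\ell(P,S)\le L^\ell(f,S)+1$ for all $S$. At $h_t$ with $t\le\ell$, it samples uniformly from a list of polynomially many symbols, computable in space polynomial in $N,H,\ell$. For $t>\ell$ it repeats the last symbol.*

**Proof** For any predictor $g$ and fixed $h_\ell$, the difference $L^\ell(g,S)-L^\ell(f,S)$ is affine in $y_\ell\in[0,H]^m$. It is therefore largest at a vertex of this cube. Every vertex is realized by a sequence that repeats $z_{\ell+1}$ forever, so it is enough to consider such sequences.

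Consider the following finite game. The adversary chooses $h_1$. Then, for $t=1,\ldots,\ell$, the learner chooses a prediction from a grid of mesh $\tau$ in $[0,H]^m$, and the adversary chooses $z_{t+1}$. The learner pays its loss minus the loss of $f$.

Let $g$ be the predictor obtained by backward induction, with ties broken lexicographically. For inverse-polynomial $\tau$, depth-first search computes $g$ in polynomial space. For $t>\ell$ put $g(h_t)=Hr(z_t)$.

Rounding a clipped predictor to the grid changes its loss by at most $\varepsilon:=2Hm\ell\tau$. Comparing $g$ with the rounding of $f$ gives $L^\ell(g,S)\le L^\ell(f,S)+\varepsilon$.

Fix $h=h_t$ with $t\le\ell$, and let $g(h)+\mathbf b$ be the projection of $g(h)$ onto $\mathcal C_g(h)$. With $e_s=y_s-g(h_s)$, every sequence through $h$ satisfies

$$\mathbf b\cdot(e_t-\gamma e_{t+1})=\mathbf b\cdot\bigl(r_t+\gamma g(h_{t+1})-g(h)\bigr)\ge\|\mathbf b\|^2 .$$

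Add $\mathbf b/2$ to $g(h)$ and, if $t<\ell$, subtract $\gamma\mathbf b/2$ from every $g(hz)$. Note that $e_{\ell+1}=0$ on the sequences of the game. On each such sequence through $h$, the change in loss is therefore at most

$$-\mathbf b\cdot(e_t-\gamma e_{t+1})+\frac{1+\gamma^2}{4}\|\mathbf b\|^2\le-\frac{\|\mathbf b\|^2}{2}.$$

Clipping and rounding the modified predictor costs at most $\varepsilon$. Since $g$ is optimal in the subgame that starts at $h$, we conclude that $\|\mathbf b\|^2\le2\varepsilon$.

Let $k$ be the least power of two that is at least $mH^2/\varepsilon$. Write $g(h)+\mathbf b$ as a mixture of the points $r(z)+\gamma g(hz)$. The average of $k$ independent samples from this mixture has mean squared error at most $\varepsilon$. So for some list of $k$ symbols, the average of $r(z)+\gamma g(hz)$ is within $3\sqrt\varepsilon$ of $g(h)$. The simulator uses the first such list, found by exhaustive search.

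By (4), $\|V_P-g\|\le3H\sqrt\varepsilon$ everywhere. Hence

$$L^\ell(P,S)\le L^\ell(f,S)+\varepsilon+6H^2\ell\sqrt{m\varepsilon}.$$

An inverse-polynomial $\tau$ makes the last two terms sum to at most 1. ■

## 5 A lower bound

We first show that a competitive simulator can learn to win any efficiently refereed game against chance by watching a perfect player. We then choose suitable games.

A *game* consists of a Boolean circuit $C$, a number of rounds $T$, and a distribution over starting positions $s_0$. Positions are bit strings of a fixed length. In round $i$ a fair coin $c_i$ is tossed, and then the player chooses $s_i$. The player wins if $C(s_{i-1},c_i,s_i)=1$ for all $i\le T$.

An *expert* is a randomized procedure that draws $s_0$ from the given distribution, answers the coins as they are tossed, and always wins. It may use private information about how $s_0$ was drawn. An ordinary player is handed only $s_0$.

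**Lemma 4:** *Consider a game with $T$ rounds and a circuit of size $n$, and let $H\ge\max\{2,T\}$ be an integer. There are $m\le N\le\mathrm{poly}(n,T)$ with the following property. Let $\theta\le1/H$ be a power of $1/2$, let $J\ge1$, and put $\ell=J(T+2)$. Let $P$ be a simulator for the linear problem whose regret on the first $\ell$ trials is at most $R$ on every sequence.*

*Then, given an expert and a sampler for $P$, one can generate a random string $h^\star$ of at most $\ell$ symbols such that a player using only $h^\star$ and the sampler loses with probability at most*

$$\theta\cdot\mathrm{poly}(n,H)+\frac{R}{2J\theta^7}.$$

*The probability includes the choice of $h^\star$. Both the generation of $h^\star$ and the player use $\mathrm{poly}(n,H,J,1/\theta)$ steps and calls.*

**Proof** Put $\rho=\sigma=\theta^2$ and $\varepsilon=\theta^3$, and define $\kappa$ by $2^{-\kappa}=\theta^2$.

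*The linear predictor.* A symbol consists of a coin bit, some alarm bits, a counter, a position, and some auxiliary bits. The coin is signal $0$, and the alarms are signals $1,\ldots,m-1$.

Let $C'$ be a NAND circuit that reads the counters, positions and coins of two consecutive symbols $z,z'$. It accepts in either of two cases:

- the counter of $z$ is at least $T$;
- the counter increases by one, and $C$ accepts the position of $z$, the coin of $z'$ and the position of $z'$.

For each gate of $C'$, the auxiliary part of $z'$ holds a claimed output $u$ and a slack bit $v$. If the gate has inputs $a,b$, then $u$ is its correct output exactly when

$$a+b+2u-v-2=0$$

for some $v\in\{0,1\}$. Add the equation $u-1=0$ for the output gate. Let $A_1,\ldots,A_{m-1}$ be the left sides of all these equations together with their negatives. They are affine in $(z,z')$, have coefficients in $[-2,2]$, take integer values in $[-3,3]$, and ignore the alarm bits.

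Call a pair *legal* if every $A_j$ vanishes. Legal pairs are accepted by $C'$, and an accepted pair becomes legal when the auxiliary bits of $z'$ are filled in correctly. An illegal pair has $A_j\ge1$ for some $j$.

Let $\mathbf U$ predict $H/2$ for the coin and $\varepsilon A_j(z_{t-1},z_t)$ for alarm $j$.

*Sampling with a fair coin.* Define a sampler $Q$ as follows. At history $h$, toss a fair coin $c$ and draw $\kappa$ samples from $P(\cdot\mid h)$. Output the first sample whose coin bit is $c$, with its alarm bits cleared. If there is none, output the symbol with coin $c$ and all other bits zero.

*The training sequence.* The symbol $z_0$ has counter $T$. It is followed by infinitely many random blocks $w_0,\ldots,w_{T+1}$. In every block, $w_0$ has counter $0$ and a starting position drawn by the expert, and $w_{T+1}$ has counter $T$. Both have fresh fair coins, cleared alarms, and correct gate values and slack bits. In particular, the pair ending in $w_0$ is always legal.

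Each block is independently of one of two types.

- With probability $1-\rho$ it is a *demonstration*. The symbols $w_1,\ldots,w_T$ record the expert's play against fresh coins. All pairs are legal and no alarm is set.
- With probability $\rho$ it is a *test*. The symbols $w_1,\ldots,w_T$ are generated by $Q$. Independently, with probability $\sigma$, the test is *armed*. In an armed test, if $(w_{i-1},w_i)$ is the first illegal pair, we afterwards set alarm bit $j$ of $w_{i+1}$, where $j$ is the first index with $A_j(w_{i-1},w_i)\ge1$.

A first illegal pair always has $1\le i\le T$, since otherwise $w_T$ has counter $T$ and the last pair is legal as well.

*The expected regret.* Let $\mu_t$ be the conditional mean of $y_t$ given $h_t$ and the types of the blocks up to the one containing $z_t$. We do not condition on which tests are armed. Future coins are fair, so $\mu_t^0=H/2$.

Later blocks contribute at most $H\rho\sigma\le\sigma$ to $\sum_{j\ge1}\mu_t^j$. The current block contributes nothing if it is a demonstration, if its first illegal pair has already passed, or if $z_t$ is its last symbol. Otherwise it contributes at most $\sigma$. At the first illegal pair it contributes exactly $\sigma$, all to an alarm with $A_j\ge1$.

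Write $V=V_P$ and $\xi(h)=V^0(h)-H/2$. The conditional expectation of the loss of $P$ minus that of $\mathbf U$ on trial $t$ is

$$\xi(h_t)^2+\sum_{j\ge1}\bigl(2\varepsilon A_j\mu_t^j-\varepsilon^2A_j^2\bigr)+\sum_{j\ge1}\bigl(V^j(h_t)^2-2V^j(h_t)\mu_t^j\bigr). \tag{5}$$

Fix a block, and condition on the history $h^{(0)}$ that ends with its symbol $w_0$. Let $h^{(1)},\ldots,h^{(T)}$ be successive extensions of $h^{(0)}$, generated by $P$ or by $Q$ as a subscript indicates. Define

$$W(h)=\sum_{j\ge1}V^j(h),\qquad W_0=W(h^{(0)}),\qquad D=\sum_{i=0}^T\mathbb E_Q\,\xi(h^{(i)})^2 .$$

Let $\pi$ be the probability that the run of $Q$ contains an illegal pair. Let $\Delta$ be the total variation distance between the runs of $P$ and $Q$. Below, $O^*(\cdot)$ hides factors polynomial in $m$ and $H$.

Reinforcements are nonnegative, so (3) gives $W(h)\ge\gamma\,\mathbb E_PW(hz)$. Since $\gamma^T\ge\gamma^H\ge1/4$,

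$$\mathbb E_PW(h^{(i)})\le4W_0\qquad(0\le i\le T). \tag{6}$$

In the appendix we deduce that

$$\Delta=O^*\bigl(\sqrt D+W_0+2^{-\kappa}\bigr). \tag{7}$$

We now bound the expected sum of each term of (5) over the $T+2$ trials of the block.

The first term is nonnegative, and unarmed tests alone contribute at least $\rho(1-\sigma)D\ge\rho D/2$.

The second term vanishes on legal pairs. By the description of $\mu_t$ above, its expected sum is at least

$$\rho\bigl(2\varepsilon\sigma\pi-O^*(\varepsilon^2+\varepsilon\rho\sigma)\bigr).$$

For the third term in demonstrations, use $v^2-2v\mu\ge v^2/2-2\mu^2$, and keep the positive part only at $h^{(0)}$. Since $\sum_{j\ge1}V^j(h^{(0)})^2\ge W_0^2/m$, demonstrations contribute at least

$$\frac{W_0^2}{4m}-O^*(\rho^2\sigma^2).$$

For the third term in tests, we have $\mu_t^j\le2\sigma$, and $v^2-4\sigma v\ge-4\sigma\min\{v,\sigma\}$ for $v\ge0$. So the term is at least $-4m\sigma\min\{W(h_t),\sigma\}$. Armed tests have probability $\rho\sigma$, and hence contribute at least $-\rho\,O^*(\sigma^3)$. For unarmed tests, (6) gives

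$$\mathbb E_Q\min\{W(h^{(i)}),\sigma\}\le4W_0+\sigma\Delta\qquad(0\le i\le T).$$

On the last trial of the block the term is at least $-\sum_{j\ge1}(\mu_t^j)^2=-O^*(\rho^2\sigma^2)$. Altogether, tests contribute at least

$$-\rho\,O^*\bigl(\sigma^3+\sigma W_0+\sigma^2\Delta+\rho^2\sigma^2\bigr).$$

Add these bounds, use (7), and substitute the values of $\rho,\sigma,\varepsilon,\kappa$. The expected sum of (5) over the block is at least

$$2\theta^7\pi+\Bigl(\frac{W_0^2}{4m}-O^*(\theta^4W_0)\Bigr)+\theta^2\Bigl(\frac D2-O^*(\theta^4\sqrt D)\Bigr)-O^*(\theta^8).$$

Minimizing over $W_0$ and $\sqrt D$ shows that this is at least $2\theta^7\pi-O^*(\theta^8)$.

The first $J$ blocks make up the first $\ell$ trials, and the regret is at most $R$ on every sequence. For a block chosen uniformly among the first $J$, it follows that

$$\mathbb E\,\pi\le O^*(\theta)+\frac{R}{2J\theta^7}.$$

*The player.* Let $h^\star$ be the part of the sequence before this random block. Given $s_0$, the player forms $w_0$ as above and appends it to $h^\star$. It then runs $Q$ with the coins of the game, and plays the positions of the generated symbols. If every pair is legal, the counter runs from $0$ to $T$ and $C$ accepts every round. So the player loses with probability at most $\mathbb E\,\pi$. ■

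We can now prove the main theorem.

**Theorem 5:**

1. *An efficient competitive family of simulators for the linear problem exists if and only if* BPP = PSPACE.
2. *If such a family exists for even one fixed integer $H\ge2$, then there are no one-way functions.*

**Proof** For an efficient competitive family, $R/J\le(T+2)\,p(N,H)\,\ell^{-c}$. By choosing first $\theta$ and then $J$, we can make the losing probability in Lemma 4 smaller than any prescribed inverse polynomial, in polynomial time.

For part 2, let $F$ be computable in polynomial time. Take the one-round game whose starting position holds $F(u)$ for a random $u$, and in which the player must supply a preimage. The expert draws $u$ and remembers it. Lemma 4 yields a polynomial-time algorithm that inverts $F$ with probability at least $1/2$.

For part 1, suppose first that BPP = PSPACE. The lists of Theorem 3 can then be computed in randomized polynomial time with exponentially small error. By the remark after (4), this error changes the loss negligibly. The resulting family is efficient, and it is competitive by (2).

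Conversely, suppose that an efficient competitive family exists. We decide quantified Boolean formulas by the bootstrapping method of Impagliazzo and Wigderson [6] and Trevisan and Vadhan [20].

We use Shamir's arithmetization [13] in the form given by Shen [15]. For a formula with $\nu$ variables, and over any finite field $\mathbb F$, it provides polynomials $p_0,\ldots,p_K$ on $\mathbb F^\nu$ of total degree at most $d$. Here $K$ and $d$ are polynomial in the size of the formula and do not depend on $\mathbb F$. The polynomial $p_0$ can be evaluated in polynomial time, and $p_K$ is the constant truth value of the formula. For $i\ge1$,

$$p_i(x)=G_i\bigl(x,\ p_{i-1}(x|_{v(i)\leftarrow0}),\ p_{i-1}(x|_{v(i)\leftarrow1})\bigr),$$

where $v(i)$ is a known coordinate and $G_i(x,a,b)$ is a known one of $ab$, $1-(1-a)(1-b)$ and $(1-x_{v(i)})a+x_{v(i)}b$. Let $\mathbb F$ be the smallest field of characteristic two with at least $10Kd(d+1)$ elements.

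Game $i$ starts at a uniformly random $x\in\mathbb F^\nu$. The player announces a value $a$. Then, for $j=i,\ldots,1$:

1. The player sends a univariate polynomial $\psi$ of degree at most $d$, which must satisfy $G_j(x,\psi(0),\psi(1))=a$.
2. The next $\log_2|\mathbb F|$ coins define an element $\zeta\in\mathbb F$.
3. We set $x_{v(j)}\leftarrow\zeta$ and $a\leftarrow\psi(\zeta)$.

At the end, $a$ must equal $p_0(x)$. This is a game in our sense, with positions that record the transcript.

Anyone who can evaluate $p_0,\ldots,p_{i-1}$ can act as an expert, by announcing $p_i(x)$ and sending the true restrictions. On the other hand, a false claim forces the player to send a false $\psi$, which agrees with the true restriction in at most $d$ points. So a false announcement wins with probability at most $Kd/|\mathbb F|\le1/(10(d+1))$.

We build randomized evaluators for $p_1,\ldots,p_K$ in turn. At stage $i$, use the earlier evaluators as the expert, and apply Lemma 4 with $H=\max\{2,T\}$ and losing probability at most $1/(100K(d+1))$. By Markov's inequality, except with probability $1/(10K)$, the string $h^\star$ gives a player that loses with probability at most $1/(10(d+1))$. On a uniformly random $x$, this player announces $p_i(x)$ except with probability $1/(5(d+1))$.

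We extend this to every $x$ by self-correction [10]. Choose a uniformly random direction $w$, run the player at $x+\zeta w$ for $d+1$ distinct nonzero values of $\zeta$, and interpolate at $\zeta=0$. Each of these points is uniform, so the result is $p_i(x)$ with probability at least $4/5$. Majority voting makes the error exponentially small.

The new evaluator uses only $h^\star$ and the simulator. It never calls the earlier evaluators, so its running time is bounded by one polynomial for all $i$. The whole construction therefore takes polynomial time. It fails with probability at most $1/10$, plus the negligible probability that an amplified evaluator errs. Evaluating $p_K$ decides the formula, so PSPACE $\subseteq$ BPP. The reverse inclusion is standard. ■

## 6 Bounds for the black-box model

We now take a single signal and allow arbitrary features. Let $\gamma\in[1/2,1)$ and $\Sigma=O\times\{0,1\}$, where $O$ is a set of $q\ge2$ observations and the second component is the reinforcement. The instance vector is $\mathbf x_t=\varphi(o_0,\ldots,o_t)$, where $\varphi$ is a black box with values in the Euclidean unit ball.

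An *$M$-query simulator* is a deterministic on-line algorithm. On each trial, real or simulated, it reads the new symbol, evaluates $\varphi$ on at most $M$ strings of its choice, and announces a distribution for the next symbol. It remembers the answers obtained along the current history, and its computation is otherwise unlimited. TD\*(1) needs one evaluation per trial. Define

$$\alpha:=\frac{2\ln(1/\gamma)}{\ln q}\le2 .$$

**Theorem 6:** *Let $f$ be any predictor that depends only on the history and its instance vectors, and let $M\ge2q$. There is an $M$-query simulator $P$ such that, for all $\varphi$, $S$, $\ell$ and $\varepsilon\in(0,1]$,*

$$L^\ell(P,S)\le(1+\varepsilon)L^\ell(f,S)+4H^3+\frac{96H^4}{\varepsilon}\,M^{-\alpha}\ell .$$

**Proof** We may assume that $f$ is clipped. Let $\mathrm{clip}(a;u,v)$ be the point of $[u,v]$ nearest to $a$. Put $G_0(h,a)=\mathrm{clip}(a;0,H)$. For $n\ge1$, let $G_n(h,a)$ be the solution $g$ of

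$$g=\mathrm{clip}\bigl(a;\ \min_zv_z,\ \max_zv_z\bigr),\qquad v_z=r(z)+\gamma\,G_{n-1}\bigl(hz,\ f(hz)+\gamma(a-g)\bigr). \tag{8}$$

Suppose inductively that $G_{n-1}$ has values in $[0,H]$ and is continuous and nondecreasing in its second argument. Then the right side of (8) lies in $[0,H]$, is continuous, is nonincreasing in $g$, and is nondecreasing in $a$. So the solution exists, is unique, and is nondecreasing in $a$.

If two nonincreasing functions differ by at most $\eta$ on $[0,H]$, so do their fixed points there. This gives continuity of $G_n$ in $a$. It also gives $\sup|G_{n+1}-G_n|\le\gamma\sup|G_n-G_{n-1}|$, and therefore

$$\sup|G_n-G_{n-1}|\le\gamma^{n-1}H. \tag{9}$$

Take $n=\lfloor\log_q(M/2)\rfloor\ge1$ and $d_0=0$. On trial $t$ the simulator computes

$$a_t=f(h_t)+\gamma d_{t-1},\qquad g(h_t)=G_n(h_t,a_t),\qquad d_t=a_t-g(h_t).$$

It then announces a distribution under which the numbers $v_z$ of (8) have mean $g(h_t)$. This requires $\varphi$ only on extensions of the history by at most $n$ observations, which is at most $2q^n\le M$ strings.

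Let $\eta=\gamma^nH$. By (9), each $v_z$ is within $\eta$ of $r(z)+\gamma g(h_tz)$. Hence $|V_P-g|\le H\eta$ by (4).

The numbers $d_t$ are those of Lemma 1. If $d_t>0$ then $g(h_t)=\max_zv_z$, and if $d_t<0$ then $g(h_t)=\min_zv_z$. Thus $d_t\delta_t\le\eta|d_t|$, and Lemma 1 gives

$$L^\ell(g,S)-L^\ell(f,S)\le2\eta H\sqrt{\ell Z}-Z/2+2H^3\le2H^2\eta^2\ell+2H^3 .$$

Also $L^\ell(P,S)\le(1+\varepsilon)L^\ell(g,S)+(1+1/\varepsilon)H^2\eta^2\ell$. Combining these,

$$L^\ell(P,S)\le(1+\varepsilon)L^\ell(f,S)+4H^3+\frac6\varepsilon H^4\gamma^{2n}\ell .$$

Finally, $\gamma^{2n}=q^{-\alpha n}\le(2q/M)^\alpha\le16M^{-\alpha}$. ■

The exponent cannot be improved, even with a single feature and an arbitrarily large factor on the loss of the linear predictor. The proof hides a path in a tree, as in lower bounds for planning [7], and combines this with the replay argument of Section 5.

**Theorem 7:** *For every $C\ge1$ and $M\ge1$ there is an integer $B$ with the following property. For every multiple $\ell$ of $B$ and every $M$-query simulator $P$, there are a scalar feature $\varphi$ with values in $[0,1]$ and a sequence $S$ such that, for the weight $u=1$,*

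$$L^\ell(P,S)\ge C\,L^\ell(u,S)+\frac{M^{-\alpha}\,\ell}{\mathrm{poly}(C,H,\log2M)}.$$

**Proof** Let $k$ be the least integer with $H^2\gamma^{2k}\le1/(4(C+1))$. Let $n$ be the least positive integer with $q^n\ge24M(n+k+2)$. Put

$$b=n+k,\qquad B=b+2,\qquad J=\ell/B,\qquad\rho=\gamma^{2b}/8 .$$

Divide $z_1,z_2,\ldots$ into blocks of $B$ symbols, with offsets $0,\ldots,b+1$. Give block $j$ an independent uniform password $s_j\in O^n$. For a string that ends at offset $i$ of block $j$, let $\varphi=\gamma^{b-i}$ if $n\le i\le b$ and the observations at offsets $1,\ldots,n$ do not spell $s_j$. Otherwise let $\varphi=0$. Each evaluation of $\varphi$ tests at most one guess at one password.

We generate $S$ at random. Each block begins with a fixed symbol with reinforcement zero. From the resulting history $h$, draw $b$ symbols $w$ from $P$. Call $w$ *usable* if its reinforcements are all zero and its observations do not begin with $s_j$. If $w$ is usable, then with probability $\rho$ complete the block with $w$ followed by a symbol with reinforcement one. In all other cases complete it with $s_j$ and padding, with no reinforcement.

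*The simulator rarely guesses the password.* Count the check of $w$ against $s_j$ as one more guess. Let $N_j$ be the number of guesses at $s_j$ up to and including that check. The first $J$ blocks involve at most $\ell$ real and $\ell$ simulated trials, so $\sum_{j\le J}N_j\le3M\ell$.

Until the check, the process depends on $s_j$ only through the answers to these guesses. Fix all other randomness, and let $\Lambda$ be the number of distinct guesses made when every answer is negative. Some guess is correct with probability $\Lambda/q^n$, while

$$\mathbb E N_j\ge\frac{(1+\cdots+\Lambda)+(q^n-\Lambda)\Lambda}{q^n}\ge\frac\Lambda2 .$$

Let $\pi_j$ be the probability, given $\varphi$ and $h$, that $w$ begins with $s_j$. It follows that

$$\sum_{j\le J}\mathbb E\,\pi_j\le\frac{6M\ell}{q^n}\le\frac J4 .$$

*The loss of the linear predictor.* The feature accounts exactly for reinforcements at most $k$ trials ahead, so $y_t-x_t=\sum_{i>k}\gamma^ir_{t+i}$. By Cauchy–Schwarz, $(y_t-x_t)^2\le H\gamma^k\sum_{i>k}\gamma^ir_{t+i}$. Any $\ell$ consecutive trials have expected total reinforcement at most $J\rho$. Therefore

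$$\mathbb E\,L^\ell(u,S)\le H^2\gamma^{2k}J\rho\le\frac{J\rho}{4(C+1)}. \tag{10}$$

*The loss of the simulator.* Condition on $\varphi$ and $h$. Nonnegativity of the reinforcements gives

$$V_P(h)\ge\gamma^b\bigl(\Pr[w\text{ contains a reinforcement}]+\mathbb E[V_P(hw);\,w\text{ usable}]\bigr),$$

and hence

$$\mathbb E[1-2V_P(hw);\,w\text{ usable}]\ge1-\pi_j-2\gamma^{-b}V_P(h).$$

When $w$ is replayed, the target at $hw$ is at least one, so the loss there is at least $1-2V_P(hw)$. At $h$ the feature is zero, so the losses of $P$ and $u$ sum to $(V_P(h)-y)^2+y^2\ge V_P(h)^2/2$. Thus the expected sum of both losses over block $j$ is at least

$$\frac{V_P(h)^2}{2}+\rho\bigl(1-\pi_j-2\gamma^{-b}V_P(h)\bigr)\ge\rho(1-\pi_j)-2\rho^2\gamma^{-2b}=\rho\Bigl(\frac34-\pi_j\Bigr).$$

Summing over blocks gives $\mathbb E[L^\ell(P,S)+L^\ell(u,S)]\ge J\rho/2$. With (10),

$$\mathbb E\bigl[L^\ell(P,S)-C\,L^\ell(u,S)\bigr]\ge\frac{J\rho}{4}=\frac{\gamma^{2n}\gamma^{2k}}{32B}\,\ell ,$$

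and some pair $\varphi,S$ does at least as well as this average.

By the minimality of $k$ and $n$, we have $\gamma^{2k}\ge\gamma^2/(4(C+1)H^2)$ and $\gamma^{2n}\ge\gamma^2(24MB)^{-\alpha}$. Since $\alpha\le2$ and $B=O(\log2M+H\log(2CH))$, the theorem follows. ■

Take $f$ in Theorem 6 to be TD\*(1), compare with weight vectors of norm at most one, and fix $C>1$. For $M\ge2q$, the two theorems show that the best long-run loss per trial in excess of $C$ times the linear predictor's is $M^{-\alpha}$, up to factors polynomial in $H$ and $\log M$. For large horizons $\alpha$ is about $2/(H\ln q)$. With binary observations and $\gamma=0.99$, it is about $0.029$.

## 7 Discussion

The worst-case framework separates two ways of making the same prediction. Our results bear on three questions about them.

- *Must a one-step model lose accuracy at long horizons?* No. By Theorem 2, in our finite setting one simulator can match any given direct predictors up to an additive constant.
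- *What is gained by learning the prediction directly?* Computation. Unless BPP = PSPACE, no architecture or training objective gives an efficient simulator the guarantee that TD\*(1) has in the linear problem. The predictions of a TD method need not be the expectations of any process that it can sample, and Theorem 5 shows that this freedom matters.
- *Does more computation close the gap?* With black-box features it does, at the slow rate $M^{-\alpha}$.

The lower bounds have limits. Their training sequences depend on the simulator, since they occasionally contain its own samples. This is permitted in worst-case analysis, but it gives no lower bound for a stationary source chosen independently of the learner. The bounds concern models that generate observations and condition on them in the same way as on real ones. They do not cover models that roll forward only in a latent space, or that end a short rollout with a learned value. Finally, the PSPACE lower bound uses a growing number of signals and a growing horizon.

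**Open problems.** We do not know the exact complexity of the linear problem at a fixed discount rate, where Theorem 5 gives only cryptographic hardness. The case of a single signal and a longer window of raw observations is also open. It would be useful to find broad classes of features for which efficient competitive simulators exist. One can also ask the same question for control, by comparing a learner that plans in its own simulator with one that learns action values directly.

## Appendix

Here we prove equation (7), which was used in Lemma 4.

Fix a history $h$. Let $p_c$ be the probability under $P(\cdot\mid h)$ that the coin bit is $c$. Let $\beta$ be the probability that some alarm bit is set. By (3), $\beta\le W(h)$.

Let $z$ be a symbol with coin $c$, no alarm, and $P(z\mid h)>0$. By the definition of $Q$,

$$Q(z\mid h)\ge\frac{1-(1-p_c)^\kappa}{2p_c}\,P(z\mid h)\ge\frac12P(z\mid h). \tag{11}$$

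The total variation distance $\Delta(h)$ between $P(\cdot\mid h)$ and $Q(\cdot\mid h)$ is the sum of the positive parts of $P(z\mid h)-Q(z\mid h)$. So (11) gives

$$\Delta(h)\le\beta+\sum_{c\in\{0,1\}}\max\{0,\chi(p_c)\},\qquad\chi(p):=p-\tfrac12+\tfrac12(1-p)^\kappa .$$

The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(1/2)=2^{-\kappa-1}$. Hence $\chi(p)\le2^{-\kappa-1}$ for $p\le1/2$. For $p\ge1/2$ we have $\chi(p)\le p-1/2+2^{-\kappa-1}$. Therefore

$$\Delta(h)\le\beta+|p_1-\tfrac12|+2^{-\kappa}.$$

Subtracting the identity $H/2=1/2+\gamma H/2$ from the coin coordinate of (3) gives

$$p_1-\tfrac12=\xi(h)-\gamma\,\mathbb E_P\,\xi(hz).$$

Now use (11) for symbols without an alarm, and $|\xi|\le H/2$ for the others. This yields

$$|p_1-\tfrac12|\le|\xi(h)|+2\,\mathbb E_Q|\xi(hz)|+\beta H/2 .$$

Since $H\ge2$, we conclude that

$$\Delta(h)\le|\xi(h)|+2\,\mathbb E_Q|\xi(hz)|+H\,W(h)+2^{-\kappa}. \tag{12}$$

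Couple the runs of $P$ and $Q$ from $h^{(0)}$, using a maximal coupling at each step for as long as they agree. Then $\Delta$ is at most the sum, over histories $h$ at depths $0,\ldots,T-1$, of $\Delta(h)$ times the probability that both runs reach $h$. That probability is at most the probability of $h$ under either run.

We use the run of $Q$ for the terms of (12) that involve $\xi$, and the run of $P$ for the term that involves $W$. By Cauchy–Schwarz and (6),

$$\Delta\le3\sum_{i=0}^{T}\mathbb E_Q|\xi(h^{(i)})|+H\sum_{i<T}\mathbb E_PW(h^{(i)})+T2^{-\kappa}\le3\sqrt{(T+1)D}+4HT\,W_0+T2^{-\kappa}.$$

Since $T\le H$, this proves (7).
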